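# The Double-Model Discrepancy Beyond a Common Eigenbasis and Below the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-model rules choose the Tikhonov parameter $\lambda$ at which two reconstructions of the same data differ by a prescribed amount. For models with a common eigenbasis, Español, Juvonen, Siltanen, Trombini and Wu proved that this discrepancy is largest at $\lambda=0$, decreases beyond an explicit threshold, and decays like $\lambda^{-1}$. These properties are proved here for any two distinct matrices of equal size and the identity penalty, with the discrepancy measured by any unitarily invariant norm of the difference of the reconstruction maps. The threshold is optimal given the norms of the matrices. For a single data vector the properties can fail, and quantitative substitutes are given for the last two.

The threshold is then removed in three situations. For nested models, every nonzero singular value of the difference decreases for all $\lambda>0$. For any pair, adding the disagreement of the fitted data gives a signal whose white-noise mean decreases for all $\lambda>0$. For half-pixel deblurring with a mirror-symmetric kernel and penalty, the squared discrepancy of every mirror-extended image is completely monotone, so no numerical certificate is needed.

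## 1 Introduction

Suppose that $x$ is to be recovered from noisy data $b=Ax+\eta$, where $A$ is ill-conditioned. The Tikhonov reconstruction is

$$
x_\lambda(A)\in\operatorname*{arg\,min}_x\{\|Ax-b\|^2+\lambda\|Lx\|^2\},
$$

and its quality depends on the weight $\lambda>0$. Classical rules for this weight use the noise level or features of a single regularization path [6]. Double-model rules compare two paths. They reconstruct the data with two models $A$ and $B$, and adjust $\lambda$ until the disagreement reaches a target $\tau$. The idea appears with grids of different resolution in [11], with a half-pixel shift in [9], and with a rotated grid in [13]. Such a rule is unambiguous if the disagreement is strictly monotone, and [13] lists conditions for monotonicity as an open problem.

The closest work is that of Español, Juvonen, Siltanen, Trombini and Wu [7], who combine the double-model idea with operator approximation [4]. They assume that both models and the penalty are diagonal in one unitary basis. Their main result [7, Theorem 3.6] shows that

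$$
D(\lambda)=\|x_\lambda(A)-x_\lambda(B)\|
$$

has a strict maximum at zero, decreases beyond a threshold, and decays like $\lambda^{-1}$. A phase-aware refinement [7, Theorem 3.8] lowers the threshold.

That theory has two limitations. The common eigenbasis is generally unavailable in tomography, under zero boundary conditions, and for models of different resolution. Moreover, the threshold for half-pixel deblurring is of order one, while the weights selected in [7] are at most $0.12$. Decrease in the useful range is therefore checked in [7] by a floating-point certificate, recomputed for each image.

We address both limitations. The first three results below use $L=I$, and all of them exclude the degenerate case of an identically zero discrepancy.

- **Arbitrary pairs.** All three shape properties hold for every unitarily invariant norm of the difference of the reconstruction maps. The threshold is $as+(a+s)\sqrt{as}$, where $a=\|A\|$ and $s=\|B\|$, and it is optimal (Theorem 3.2). The scalar case gives back [7, Theorem 3.6]. Theorem 3.3 treats single data vectors.
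- **Nested pairs.** If $B=AP$ for an orthogonal projection $P$, every nonzero singular value of the difference decreases on $(0,\infty)$. The mean squared discrepancy is completely monotone whenever the second-moment matrix of the data commutes with $AA^*$ (Theorem 4.1).
- **An augmented discrepancy.** Adding $\lambda^{-1}\|Ax_\lambda(A)-Bx_\lambda(B)\|^2$ to $D^2$ gives strict decrease on $(0,\infty)$. This holds in white-noise mean for every pair, and for every data vector when the models share an eigenbasis (Theorem 4.2).
- **Half-pixel deblurring.** For mirror-extended data and a mirror-symmetric kernel and penalty, the discrepancy of [7] itself has threshold zero, and its square is completely monotone (Theorem 5.1). This applies to the photographic experiment of [7], whose threshold was $2.979$. No other diagonal subpixel shift has this property on all grids (Proposition 5.3).

The tools are classical. We use Hermitian dilations and Ky Fan's theorem [2], and the resolvent argument for operator Lipschitz functions [1, Section 1.1]. Identities for differences of pseudoinverses and of Tikhonov inverses go back to [12] and [8]; see also [3]. Those works bound the effect of a perturbation, whereas we compare its effect at different values of $\lambda$. The scalar function governing the comparison comes from [7, Lemma 3.4].

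Section 2 fixes the framework. Section 3 treats arbitrary pairs, Section 4 removes the threshold, and Section 5 turns to deblurring. Section 6 concludes. A counterexample and the proofs of the estimates for fixed and random data vectors are in the appendix.

## 2 The double-model framework

**Tikhonov reconstructions.** Let $A,B\in\mathbb C^{m\times n}$ be distinct, and put

$$
E:=A-B,\qquad a:=\|A\|,\qquad s:=\|B\|,
$$

where $\|\cdot\|$ is the spectral or Euclidean norm. For $L=I$ we have $x_\lambda(A)=R_\lambda(A)b$, with

$$
R_\lambda(A):=(A^*A+\lambda)^{-1}A^*=A^*(AA^*+\lambda)^{-1}.
$$

Sections 3 and 4 use this standard form. For an injective penalty, put $\Lambda=(L^*L)^{1/2}$. Their results then apply to $(A\Lambda^{-1},B\Lambda^{-1})$, with reconstructions compared in the norm $\|L\cdot\|$.

**Discrepancies.** Define

$$
\Delta_\lambda:=R_\lambda(A)-R_\lambda(B),\qquad D(\lambda):=\|\Delta_\lambda b\|,\qquad \Phi:=D^2,\qquad \mathcal D(\lambda):=|||\Delta_\lambda|||,
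$$

where $|||\cdot|||$ is any unitarily invariant norm. For the spectral norm, $\mathcal D$ is the largest discrepancy over unit data. For the Frobenius norm, it is the root mean square discrepancy of white noise. As $\lambda\downarrow0$, $\Delta_\lambda$ tends to $\Delta_0:=A^\dagger-B^\dagger$.

**Norm inequalities.** Let $\sigma_j(Z)$ be the $j$th largest singular value of $Z$, and let $\|Z\|_{(k)}$ be the sum of the first $k$. We use two standard facts [2, Chapters III and IV]:

- $\sigma_j(UZV)\le\|U\|\,\|V\|\,\sigma_j(Z)$.
- If $\|Z_1\|_{(k)}\le c\|Z_2\|_{(k)}$ for all $k$, then $|||Z_1|||\le c|||Z_2|||$ for every unitarily invariant norm (Ky Fan).

The *dilation* of $Z$ is the Hermitian matrix $\begin{pmatrix}0&Z\\ Z^*&0\end{pmatrix}$. Its nonzero singular values are those of $Z$, each taken twice. An inequality between two dilations that holds in all Ky Fan norms therefore passes to the original matrices in all unitarily invariant norms.

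**Notation.** We write $\operatorname{Re}Z=(Z+Z^*)/2$, and a dot denotes $\lambda\,d/d\lambda$. A function $f$ is *completely monotone* if $(-1)^jf^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge0$. This class contains $(t+\lambda)^{-1}$ for $t\ge0$, and is closed under products and nonnegative combinations.

## 3 The structure of the discrepancy for arbitrary pairs

Without a common eigenbasis there is no modal sum. However, multiplication on the left by one model always commutes with multiplication on the right by the other. These two maps will play the role of the two modal magnitudes.

### 3.1 A factorization in place of the spectral representation

Let $\mathbf A,\mathbf B,\mathbf E,\mathbf F_\lambda$ be the dilations of $A,B,E,\Delta_\lambda^*$. Then

$$
\mathbf F_\lambda=\mathbf A(\mathbf A^2+\lambda)^{-1}-\mathbf B(\mathbf B^2+\lambda)^{-1}.
$$

On square matrices of order $m+n$, define the commuting linear maps $\xi Z:=\mathbf AZ$ and $\zeta Z:=Z\mathbf B$. With respect to any unitarily invariant norm, $\psi(\xi)$ has norm at most $\max_{|t|\le a}|\psi(t)|$. The same holds for $\psi(\zeta)$, with $s$ in place of $a$. By the Neumann series, $(\lambda-\xi\zeta)^{-1}$ has norm at most $(\lambda-as)^{-1}$ when $\lambda>as$.

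**Lemma 3.1 (Factorization).** *For $\lambda>0$,*

$$
\mathbf F_\lambda=(\xi^2+\lambda)^{-1}(\zeta^2+\lambda)^{-1}(\lambda-\xi\zeta)\mathbf E,\tag{3.1}
$$

*and $|||\Delta_\lambda|||\le|||E^*|||/\lambda$.*

*Proof.* We have

$$
(\mathbf A^2+\lambda)\mathbf F_\lambda(\mathbf B^2+\lambda)=\mathbf A(\mathbf B^2+\lambda)-(\mathbf A^2+\lambda)\mathbf B=\lambda\mathbf E-\mathbf A\mathbf E\mathbf B,
$$

which is (3.1). Since $t/(t^2+\lambda)=\operatorname{Re}(t-i\sqrt\lambda)^{-1}$, the resolvent identity also gives

$$
\mathbf F_\lambda=-\operatorname{Re}\bigl[(\mathbf A-i\sqrt\lambda)^{-1}\mathbf E(\mathbf B-i\sqrt\lambda)^{-1}\bigr].
$$

Each resolvent has norm at most $\lambda^{-1/2}$. ∎

### 3.2 The global shape

Set

$$
H(\lambda):=\frac{\lambda-as}{(a^2+\lambda)(s^2+\lambda)},\qquad \lambda^\sharp:=as+(a+s)\sqrt{as}.
$$

The numerator of $H'$ is $(a+s)^2as-(\lambda-as)^2$. Hence $H$ increases strictly on $(as,\lambda^\sharp)$ and decreases strictly on $(\lambda^\sharp,\infty)$.

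**Theorem 3.2 (Shape without a common eigenbasis).** *Let $A\ne B$ be arbitrary $m\times n$ matrices, and fix a unitarily invariant norm.*

*(i) Boundary maximum. $\mathcal D(\lambda)<\mathcal D(0)=|||A^\dagger-B^\dagger|||$ for every $\lambda>0$.*

*(ii) Decreasing tail. The ratio $\mathcal D/H$ is nonincreasing on $(as,\infty)$, and $\mathcal D$ is strictly decreasing on $(\lambda^\sharp,\infty)$.*

*(iii) Decay. For $\lambda>as$,*

$$
H(\lambda)\,|||E^*|||\le\mathcal D(\lambda)\le|||E^*|||/\lambda .
$$

*In particular, $\mathcal D(\lambda)=|||E^*|||\lambda^{-1}+O(\lambda^{-2})$.*

*(iv) Optimality. For any $a,s>0$ and $\bar\lambda<\lambda^\sharp$, there is a pair with these norms for which $\mathcal D$ increases on a subinterval of $(\bar\lambda,\infty)$.*

Thus noncommutativity does not raise the worst-case threshold. Beyond $as$, the logarithm of $\mathcal D$ never grows faster than that of the scalar comparison function $H$.

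*Proof.* *Boundary maximum.* Put

$$
U=(I+i\sqrt\lambda\,\mathbf A^\dagger)^{-1},\qquad V=(I+i\sqrt\lambda\,\mathbf B^\dagger)^{-1}.
$$

Checking each eigenvalue gives $\operatorname{Re}(U\mathbf A^\dagger)=\mathbf A(\mathbf A^2+\lambda)^{-1}$, and similarly for $\mathbf B$. Also $U\mathbf A^\dagger-\mathbf B^\dagger V=U\mathbf F_0V$, where $\mathbf F_0=\mathbf A^\dagger-\mathbf B^\dagger\ne0$. Hence

$$
\mathbf F_\lambda=\operatorname{Re}(U\mathbf F_0V).
$$

Both $U$ and $V$ are normal contractions, so $\sigma_j(U\mathbf F_0V)\le\sigma_j(\mathbf F_0)$ for all $j$.

Suppose equality holds for $j=1$. Then $|u^*U\mathbf F_0Vv|=\|\mathbf F_0\|$ for some unit vectors $u,v$, which forces $\|U^*u\|=\|Vv\|=1$. Consequently $u\in\ker\mathbf A^\dagger$ and $v\in\ker\mathbf B^\dagger$. But then $u^*U\mathbf F_0Vv=u^*\mathbf F_0v=0$, a contradiction.

It follows that $\|\mathbf F_\lambda\|_{(k)}<\|\mathbf F_0\|_{(k)}$ for every $k$. These finitely many inequalities hold with a common factor $c<1$, and Ky Fan's theorem gives (i).

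*Tail and decay.* Let $as<\lambda_1<\lambda_2$. By (3.1),

$$
\mathbf F_{\lambda_2}=\frac{\xi^2+\lambda_1}{\xi^2+\lambda_2}\cdot\frac{\zeta^2+\lambda_1}{\zeta^2+\lambda_2}\cdot\Bigl[1+(\lambda_2-\lambda_1)(\lambda_1-\xi\zeta)^{-1}\Bigr]\mathbf F_{\lambda_1}.
$$

The three factors have norms at most

$$
\frac{a^2+\lambda_1}{a^2+\lambda_2},\qquad\frac{s^2+\lambda_1}{s^2+\lambda_2},\qquad\frac{\lambda_2-as}{\lambda_1-as}.
$$

Their product is $H(\lambda_2)/H(\lambda_1)$, so $\mathcal D/H$ is nonincreasing. Its limit at infinity is $|||E^*|||$, because $\lambda\Delta_\lambda\to E^*$ and $\lambda H\to1$. This gives the lower bound in (iii), and Lemma 3.1 gives the upper bound. In particular $\mathcal D>0$ on $(as,\infty)$, and strict decrease follows wherever $H$ decreases.

*Optimality.* If $a\ne s$, the scalar pair $(a,s)$ has $|\Delta_\lambda|=|a-s|H(\lambda)$ for $\lambda>as$. This increases up to $\lambda^\sharp$. If $a=s$, take $A=aI_2$ and $B=\operatorname{diag}(a,s')$, and let $s'\uparrow a$. ∎

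**Recovering the diagonal theorem.** In [7] the two models have eigenvalues $\nu_k$ and $\nu_k\gamma_k$, and $L^*L$ has eigenvalues $\mu_k$, positive on the modes excited by the data. For a fixed data vector,

$$
\Phi=\sum_{\widehat b_k\ne0}\mu_k^{-1}|\widehat b_k|^2\,\mathcal D_k^2,
$$

where $\mathcal D_k$ belongs to the $1\times1$ pair $(\nu_k/\sqrt{\mu_k},\ \nu_k\gamma_k/\sqrt{\mu_k})$. The threshold $\lambda^\sharp$ of this pair is the modal threshold $\beta_{k,+}/\mu_k$ of [7]. Modes with $|\gamma_k|=1$ need no threshold, since they contribute a constant multiple of $(|\nu_k|^2+\lambda\mu_k)^{-2}$. Summing Theorem 3.2 over the modes thus gives [7, Theorem 3.6].

### 3.3 Single data vectors

For a general pair, all three shape properties can fail for a particular $b$ (Appendix A.1). The next result shows what remains of the tail and the decay.

**Theorem 3.3 (Fixed and typical data).** *Let $A\ne B$ and $\Sigma:=a^2+as+s^2$.*

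*(i) Fixed data. Suppose $E^*b\ne0$, and put $\kappa:=\|E\|\,\|b\|/\|E^*b\|$. Then*

$$
\bigl|\lambda D(\lambda)-\|E^*b\|\bigr|\le\Sigma\|E\|\,\|b\|/\lambda\qquad(\lambda>0),
$$

*and $\Phi'(\lambda)<0$ for all $\lambda>2\kappa\Sigma$.*

*(ii) Typical data. Let $A,B$ be real, and let $b$ be uniform on the unit sphere of $\mathbb R^m$. Fix $\lambda_0>\lambda^\sharp$ and put*

$$
\delta:=-\frac{\lambda_0H'(\lambda_0)}{H(\lambda_0)}\in(0,1),\qquad r_E:=\frac{\|E\|_F^2}{\|E\|^2}.
$$

*Then $\Phi'<0$ on all of $[\lambda_0,\infty)$, except with probability at most*

$$
(1+\sqrt{r_E})\exp(-\delta^4r_E/64).
$$

The proof is in Appendices A.2 and A.4. Linear growth in $\kappa$ is necessary in (i), by Appendix A.1. Part (ii) says that the sharp threshold governs most data directions when $A-B$ has large stable rank.

## 4 Target matching without a threshold

A threshold cannot be avoided for general pairs, by Theorem 3.2(iv). It can be removed by restricting the pair or by enlarging the discrepancy. In this section,

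$$
K_A:=AA^*,\qquad K_B:=BB^*,\qquad X:=(K_A+\lambda)^{-1},\qquad Y:=(K_B+\lambda)^{-1}.
$$

### 4.1 Nested pairs

Call $(A,B)$ *nested* if $B=AP$ for an orthogonal projection $P$. Then $x_\lambda(B)$ minimizes the Tikhonov functional of $A$ over the range of $P$, for example over images on a coarser grid. Nestedness is equivalent to $AB^*=BB^*$; for the converse, take $P$ to be the projection onto the range of $B^*$.

Let $W\succeq0$ commute with $K_A$, and put

$$
M_\lambda:=\Delta_\lambda W^{1/2},\qquad\overline\Phi(\lambda):=\|M_\lambda\|_F^2 .
$$

Thus $\overline\Phi=\mathbb E\Phi$ whenever $\mathbb Ebb^*=W$. This covers $b=Ax+\eta$ with independent centered $x$ and $\eta$, where $\eta$ is white and the covariance of $x$ is a function of $A^*A$.

**Theorem 4.1 (Global decrease for nested pairs).** *Let $(A,B)$ be nested, let $W$ be as above, and assume $E^*W\ne0$.*

*(i) Singular values. For all $j$ and $0<\lambda_1<\lambda_2$,*

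$$
\Bigl(\frac{\lambda_1}{\lambda_2}\Bigr)^2\sigma_j(M_{\lambda_1})\le\sigma_j(M_{\lambda_2})\le\frac{a^2+\lambda_1}{a^2+\lambda_2}\,\sigma_j(M_{\lambda_1}).
$$

*(ii) Mean square. $\overline\Phi$ is completely monotone, and $\overline\Phi{}'<0$ on $(0,\infty)$.*

*(iii) Fixed data. If $K_A$ and $K_B$ commute, then (ii) holds for $\Phi$ itself, for every $b$ with $E^*b\ne0$.*

*(iv) Gaussian data. Let the matrices be real and $b\sim N(0,W)$. For $0<\lambda_1<\lambda_2$ put*

$$
r:=\min_{\lambda_1\le\lambda\le\lambda_2}\frac{-\lambda\overline\Phi{}'(\lambda)}{4\|M_\lambda\|^2}.
$$

*Then $\Phi'<0$ on all of $[\lambda_1,\lambda_2]$, except with probability at most*

$$
\bigl(1+2\sqrt r\log(\lambda_2/\lambda_1)\bigr)e^{-r/16}.
$$

Taking $W=I$ in (i) shows that $\mathcal D$ decreases strictly on $(0,\infty)$ in every unitarily invariant norm. The ratio in (iv) is the stable rank of $M_\lambda$ times one quarter of the absolute log-log slope of $\overline\Phi$. It measures how many directions drive the decrease.

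*Proof of (i)–(iii).* Since $E=A(I-P)$, we have $G:=K_A-K_B=EE^*$. The identity $X-Y=-YGX$ gives

$$
\Delta_\lambda=E^*X+B^*(X-Y)=\bigl[E^*-(B^*B+\lambda)^{-1}B^*G\bigr]X.\tag{4.1}
$$

The first term in brackets has range in $\ker P$. The second has range in that of $P$, and $P$ commutes with $B^*B$. Since $W$ commutes with $K_A$, it follows that

$$
M_{\lambda_2}=\Bigl[I-P+P\,\frac{B^*B+\lambda_1}{B^*B+\lambda_2}\Bigr]M_{\lambda_1}\,\frac{K_A+\lambda_1}{K_A+\lambda_2}.\tag{4.2}
$$

Both outer factors are Hermitian and at least $(\lambda_1/\lambda_2)I$. The left one has norm at most $1$, and the right one at most $(a^2+\lambda_1)/(a^2+\lambda_2)$. This proves (i).

Choose an orthonormal basis $u_i$ with $K_Au_i=k_iu_i$ and $Wu_i=w_iu_i$. By (4.1),

$$
\overline\Phi=\sum_i\frac{w_i}{(k_i+\lambda)^2}\Bigl[\|E^*u_i\|^2+\|(B^*B+\lambda)^{-1}B^*Gu_i\|^2\Bigr].
$$

The last squared norm is a nonnegative combination of functions $(t+\lambda)^{-2}$ with $t\ge0$. Thus $\overline\Phi$ is completely monotone. Since $E^*W\neq0$, some $w_i\|E^*u_i\|^2$ is positive, and the derivative is strictly negative.

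If $K_A$ and $K_B$ commute, take a common orthonormal eigenbasis $u_i$. It diagonalizes

$$
\Delta_\lambda^*\Delta_\lambda=X(G+GYK_BYG)X.
$$

Hence $\Phi=\overline\Phi$ for $W=\sum_i|u_i^*b|^2u_iu_i^*$. This matrix satisfies $\operatorname{tr}(GW)=\|E^*b\|^2>0$, so (ii) applies. Part (iv) is proved in Appendix A.5. ∎

### 4.2 An augmented discrepancy

Two reconstructions can agree at some $\lambda$ although they fit the data differently. To detect this, define

$$
\Psi(\lambda):=\|x_\lambda(A)-x_\lambda(B)\|^2+\lambda^{-1}\|Ax_\lambda(A)-Bx_\lambda(B)\|^2 .
$$

The two terms are weighted in the same ratio as in the Tikhonov functional. Let $\overline\Psi$ be the mean of $\Psi$ when $\mathbb Ebb^*=I$.

**Theorem 4.2 (Global decrease of the augmented discrepancy).** *Let $A\ne B$.*

*(i) Arbitrary pairs. For every $\lambda>0$,*

$$
\overline\Psi{}'(\lambda)\le-\Bigl(\frac1{a^2+\lambda}+\frac1{s^2+\lambda}\Bigr)\overline\Psi(\lambda)<0 .
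$$

*(ii) Fixed data. Suppose $AA^*$, $BB^*$ and $AB^*$ are diagonal in one orthonormal basis $u_k$. Put $a_k=\|A^*u_k\|$ and $s_k=\|B^*u_k\|$. Then, for every $b$,*

$$
\Psi(\lambda)=\sum_k\frac{\|E^*u_k\|^2\,|u_k^*b|^2}{(a_k^2+\lambda)(s_k^2+\lambda)} .
$$

*This function is completely monotone, and strictly decreasing if $E^*b\ne0$.*

Part (ii) includes all models with a common eigenbasis, with no restriction on phases or magnitudes.

*Proof.* Since $Ax_\lambda(A)=b-\lambda Xb$ and $Bx_\lambda(B)=b-\lambda Yb$, we have $\Psi=b^*\Gamma b$, where

$$
\Gamma:=\Delta_\lambda^*\Delta_\lambda+\lambda(X-Y)^2\succeq0 .
$$

Expanding, and using $X+Y=X(K_A+K_B+2\lambda)Y$, gives

$$
\Gamma=X+Y-2\operatorname{Re}\bigl[X(AB^*+\lambda)Y\bigr]=\operatorname{Re}(X\Theta Y),\qquad\Theta:=K_A+K_B-2AB^* .
$$

The matrix $\Theta$ does not depend on $\lambda$. As $X'=-X^2$ and $Y'=-Y^2$, cyclicity of the trace yields

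$$
\overline\Psi{}'=-\operatorname{Re}\operatorname{tr}\bigl[(X+Y)X\Theta Y\bigr]=-\operatorname{tr}\bigl[(X+Y)\Gamma\bigr].
$$

The first inequality in (i) follows from $\Gamma\succeq0$. If $\Gamma=0$, then $X=Y$ and $0=\Delta_\lambda=E^*X$, contrary to $A\ne B$. So the second inequality is strict.

In (ii), $X$, $Y$ and $\Theta$ are diagonal, and $\operatorname{Re}(u_k^*\Theta u_k)=\|E^*u_k\|^2$. ∎

## 5 Half-pixel deblurring

We now return to the discrepancy of [7], for one fixed image. Let $\widetilde A$ and $L$ be periodic convolutions on a two-dimensional grid, with symbols $\nu_k$ and $\nu_k^L$ at the frequencies $(\omega_{1,k},\omega_{2,k})\in[-\pi,\pi)^2$. Put $a_k=|\nu_k|$ and $\mu_k=|\nu_k^L|^2$.

Let $\mathcal K$ be the set of modes whose unitary Fourier coefficient $\widehat b_k$ is nonzero. As in [7], assume $\mu_k>0$ on $\mathcal K$ and use minimum-norm reconstructions. The two diagonal half-pixel shifts $S_\pm$ have symbols

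$$
\gamma_k^\pm=\tfrac14(1+e^{-i\omega_{1,k}})(1+e^{\mp i\omega_{2,k}}),\qquad\rho_k:=|\gamma_k^\pm|=\cos\tfrac{\omega_{1,k}}2\cos\tfrac{\omega_{2,k}}2 .
$$

Write

$$
\Phi_\pm(\lambda):=\|x_\lambda(\widetilde A)-x_\lambda(\widetilde AS_\pm)\|^2 .
$$

The squared discrepancy of [7] is $\Phi_+$.

Call the problem *mirror-symmetric* if $a_k$, $\mu_k$ and $|\widehat b_k|$ are unchanged under $\omega_2\mapsto-\omega_2$. This holds when both kernels are even in the second coordinate and $b_{i,j}=b_{i,-1-j}$, since the reflection then multiplies $\widehat b_k$ by a number of modulus one. In particular, it holds for such kernels and the mirror extension of *any* image. That extension is the standard way to realize reflexive boundary conditions [10].

### 5.1 Complete monotonicity

**Theorem 5.1 (Threshold zero for the half-pixel pair).** *Suppose $a_k>0$ for some nonzero frequency $k\in\mathcal K$. Let either*

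*(a) $\Phi=\Phi_+$, for a mirror-symmetric problem, or*

*(b) $\Phi=\frac12(\Phi_++\Phi_-)$, with no symmetry assumption.*

*Then*

$$
\Phi(\lambda)=\sum_{k\in\mathcal K}\frac{a_k^2(1-\rho_k^2)|\widehat b_k|^2}{(a_k^2+\lambda\mu_k)^2}\left[1+\frac{\rho_k^2(1-\rho_k^2)a_k^4}{(\rho_k^2a_k^2+\lambda\mu_k)^2}\right].\tag{5.1}
$$

*Consequently $\Phi$ is completely monotone and $\Phi'<0$ on $(0,\infty)$. With $D=\sqrt\Phi$, every target $0<\tau<D(0)$ is attained at exactly one $\lambda>0$. If moreover $L=I$ and all $a_k\le1$, then*

$$
\frac\lambda{1+\lambda}\le-\frac{\lambda D'(\lambda)}{D(\lambda)}\le2 .
$$

*Proof.* *Pairing the modes.* Put $f_k=(a_k^2+\lambda\mu_k)^{-1}$ and $f_k^S=(\rho_k^2a_k^2+\lambda\mu_k)^{-1}$. The $k$th coefficient of the difference of the reconstructions is $\overline{\nu_k}\bigl(f_k-\overline{\gamma_k^\pm}f_k^S\bigr)\widehat b_k$. Therefore

$$
\Phi_\pm=\sum_{k\in\mathcal K}a_k^2|\widehat b_k|^2\bigl[f_k^2+\rho_k^2(f_k^S)^2-2f_kf_k^S\operatorname{Re}\gamma_k^\pm\bigr].
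$$

The reflection $\omega_2\mapsto-\omega_2$ exchanges $\gamma^+$ and $\gamma^-$. In case (a) it preserves all other factors, so $\Phi_+=\Phi_-$. It is thus enough to treat (b).

*Cancellation.* The two symbols satisfy

$$
\tfrac12\operatorname{Re}(\gamma_k^++\gamma_k^-)=\frac{1+\cos\omega_{1,k}}2\cdot\frac{1+\cos\omega_{2,k}}2=\rho_k^2 .
$$

This is the modal form of the nesting condition $AB^*=BB^*$. Completing the square gives

$$
\Phi=\sum_{k\in\mathcal K}a_k^2|\widehat b_k|^2\bigl[(1-\rho_k^2)f_k^2+\rho_k^2(f_k^S-f_k)^2\bigr].\tag{5.2}
$$

Substituting $f_k^S-f_k=(1-\rho_k^2)a_k^2f_kf_k^S$ proves (5.1).

*Consequences.* The sum is a nonnegative combination of the completely monotone functions $f_k^2$ and $(f_kf_k^S)^2$. Since $\rho_k<1$ at nonzero frequencies, at least one coefficient is positive. Thus $\Phi'<0$, and $\Phi\to0$ at infinity, which gives the unique root. For $L=I$ and $a_k\le1$, each of these functions has absolute log-log slope between $2\lambda/(1+\lambda)$ and $4$. The same bounds hold for their combination, and $D=\sqrt\Phi$. ∎

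Experiment 3 of [7] uses a disc kernel, $L=I$, and mirror-extended data, so case (a) applies. This proves strict decrease for the bilinear pair on all of $(0,\infty)$ in all twelve configurations. Six of them were checked in [7] in floating point on a finite interval, and the other six only at sample points.

There is no conflict with the optimality statement [7, Theorem 3.8(iv)], which lets the modal weights vary freely. Mirror extension gives equal weight to each mode and its reflection, and the latter cancels any rise of the former. Experiments 1 and 2 of [7] use unsymmetric data and are not covered by (a). For such data, (b) gives uniqueness by averaging over both diagonals.

### 5.2 Other filters and other shifts

Let $L=I$. A spectral filter $g_\lambda$ reconstructs with a model $B$ by $g_\lambda(B^*B)B^*b$ [6].

**Corollary 5.2 (Other filters).** *Under the hypotheses of Theorem 5.1 with $L=I$, replace the Tikhonov filter by a finite-valued filter*

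$$
g_\lambda(t)=\int_\lambda^\infty w(u,t)\,du,
$$

*where $w>0$ is nonincreasing in $t\ge0$. Then $\Phi$ is strictly decreasing on $(0,\infty)$.*

*Proof.* Formula (5.2) holds with $f_k=g_\lambda(a_k^2)$ and $f_k^S=g_\lambda(\rho_k^2a_k^2)$. The function $f_k$ is positive and strictly decreasing. The difference $f_k^S-f_k$ is the integral over $(\lambda,\infty)$ of a nonnegative function, so it is nonnegative and nonincreasing. ∎

Examples are $q$-times iterated Tikhonov regularization, with $w=qu^{q-1}(u+t)^{-q-1}$, and Showalter's method, with $w=u^{-2}e^{-t/u}$.

The size of the shift matters. A bilinear diagonal shift by $h\in(0,1)$ pixels has symbol $\prod_{j=1}^2(1-h+he^{-i\omega_j})$.

**Proposition 5.3 (Only the half-pixel shift works on all grids).** *Let $h\in(0,1)$ with $h\ne\frac12$, and let $\widetilde A=L=I$. For all large $N$, there is a mirror-extended image on the $2N\times2N$ grid whose discrepancy for the shift $h$ is not decreasing on $(0,\infty)$.*

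*Proof.* Put $\omega=\pi(N-1)/N$ and

$$
b_{i,j}=\cos\bigl(\omega(i+\tfrac12)\bigr)\cos\bigl(\omega(j+\tfrac12)\bigr).
$$

This image is mirror-symmetric in both coordinates and has frequencies $(\pm\omega,\pm\omega)$. At all four, the symbol tends to $q:=(1-2h)^2\in(0,1)$ as $N\to\infty$. Hence

$$
\frac{\Phi(\lambda)}{\|b\|^2}\longrightarrow\Bigl(\frac1{1+\lambda}-\frac q{q^2+\lambda}\Bigr)^2 .
$$

The limit vanishes at $\lambda=q$ and is positive at $\lambda=1$. Thus $\Phi(q)<\Phi(1)$ for large $N$. ∎

## 6 Conclusion

The shape theorem of [7] does not need a common eigenbasis once the discrepancy is measured by a unitarily invariant norm, and scalar pairs already determine the worst threshold. At this level the threshold disappears for nested pairs. For mirror-extended half-pixel deblurring with symmetric kernels, it disappears for each individual image, and target matching needs no certificate.

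These results concern uniqueness of the selected parameter. They do not address the choice of target or the accuracy of the reconstruction, and no new numerical experiments are reported. The SSIM comparisons and total-variation penalties of [9, 13] remain outside the analysis.

## Appendix A Supporting analysis

### A.1 Example: failure for a single data vector

Take the nested pair

$$
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$

Since $EB^*=0$, the lower left block of (3.1) gives

$$
\Delta_\lambda b=\lambda(A^*A+\lambda)^{-1}E^*(BB^*+\lambda)^{-1}b=\Bigl(\frac{\lambda b_1}{1+\lambda}+b_2\Bigr)(A^*A+\lambda)^{-1}e_2 .
$$

For $b=(1+t,-t)^\top$ with $t\ge0$, the scalar factor is $(\lambda-t)/(1+\lambda)$. Thus $D$ vanishes exactly at $\lambda=t$.

- At $t=0$, the boundary value is a strict minimum.
- For general $t$, no threshold below $t$ is valid. Here $E^*b=e_2$ and $\kappa\le2(1+t)$, so the threshold must be at least $\kappa/2-1$.
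- For $b=(1,-1)^\top$, we have $E^*b=0$, and $D$ decays like $\lambda^{-2}$.

### A.2 Proof of Theorem 3.3(i)

Put

$$
\alpha=\lambda(\xi^2+\lambda)^{-1},\qquad\beta=\lambda(\zeta^2+\lambda)^{-1},\qquad\chi=\xi\zeta/\lambda .
$$

Then $\dot\alpha=\alpha(1-\alpha)$, $\dot\beta=\beta(1-\beta)$ and $\dot\chi=-\chi$. By (3.1), $\mathbf M:=\lambda\mathbf F_\lambda=\alpha\beta(1-\chi)\mathbf E$. Hence

$$
\mathbf M-\mathbf E=-\bigl[(1-\alpha)+\alpha(1-\beta)+\alpha\beta\chi\bigr]\mathbf E,
$$

$$
\dot{\mathbf M}=\alpha\beta\bigl[(1-\alpha)+(1-\beta)+(\alpha+\beta-1)\chi\bigr]\mathbf E .
$$

The maps $\alpha$, $\beta$ and $\alpha+\beta-1=(\alpha-\frac12)+(\beta-\frac12)$ have norm at most $1$. The maps $1-\alpha$, $1-\beta$ and $\chi$ have norms at most $a^2/\lambda$, $s^2/\lambda$ and $as/\lambda$. Both displayed matrices therefore have spectral norm at most $\Sigma\|E\|/\lambda$.

For $z=\lambda\Delta_\lambda b$, this gives

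$$
\max\{\|z-E^*b\|,\ \|\dot z\|\}\le\kappa\Sigma\|E^*b\|/\lambda,
$$

which proves the first claim. If $\lambda>2\kappa\Sigma$, then $\|z\|>\frac12\|E^*b\|>\|\dot z\|$. Consequently

$$
\tfrac12\lambda^2\dot\Phi=\operatorname{Re}(z^*\dot z)-\|z\|^2<0 .\qquad∎
$$

### A.3 Positivity along a path of Gaussian quadratic forms

The next lemma is a level-crossing estimate in the spirit of [5].

**Lemma A.1.** *Let $J=[t_0,t_1]$ or $J=[t_0,\infty)$, and let $Q(t)$ be a $C^1$ path of real symmetric matrices on $J$. Suppose that*

$$
\operatorname{tr}Q=1,\qquad\|Q\|\le1/r,\qquad\|Q\|_F^2\le1/r,\qquad\ell:=\int_J\|dQ/dt\|_F\,dt<\infty .
$$

*For a standard Gaussian vector $g$,*

$$
\Pr\{g^\top Q(t)g\le0\text{ for some }t\in J\}\le(1+r\ell/5)\,e^{-r/16}.
$$

*Proof.* Put $F(t)=1-g^\top Q(t)g$. For a standard normal variable $g_1$ and $|u|\le\frac14$,

$$
\mathbb Ee^{u(g_1^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}.
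$$

Diagonalizing $Q(t)$ gives $\mathbb Ee^{uF(t)}\le e^{2u^2/r}$ for $0\le u\le r/4$. Since $dQ/dt$ has trace zero, we also have $\mathbb E(dF/dt)^2=2\|dQ/dt\|_F^2$.

Take $u=r/8$. On the event in question,

$$
e^{r/8}\le\sup_Je^{uF}\le e^{uF(t_0)}+u\int_J|dF/dt|\,e^{uF}\,dt .
$$

By the Cauchy–Schwarz inequality, the right side has mean at most $e^{r/32}+\frac{\sqrt2}8r\ell\,e^{r/16}$. Markov's inequality finishes the proof. ∎

We apply the lemma with $t=\log\lambda$ to a normalized path $Q/c$, where $c=\operatorname{tr}Q>0$. Its derivative has Frobenius norm at most

$$
\|\dot Q\|_F/c+|\dot c|\,\|Q\|_F/c^2 .\tag{A.1}
$$

### A.4 Proof of Theorem 3.3(ii)

The event is invariant under rescaling of $b$, so we may take $b$ standard Gaussian. For $\lambda\ge\lambda_0$, set

$$
p_1=\frac{a^2}{a^2+\lambda},\qquad p_2=\frac{s^2}{s^2+\lambda},\qquad p_3=\frac{as}{\lambda-as},\qquad\varepsilon=p_1+p_2+p_3 .
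$$

Then $\varepsilon=1+\dot H/H$. This function is positive and decreasing, so $\varepsilon\le1-\delta$. Moreover,

$$
\lambda H=\frac{(1-p_1)(1-p_2)}{1+p_3}\ge1-\varepsilon\ge\delta,\qquad\int_{\lambda_0}^\infty\varepsilon\,\frac{d\lambda}\lambda=-\log\bigl(\lambda_0H(\lambda_0)\bigr)\le\frac1\delta .\tag{A.2}
$$

*Derivative bounds.* In the notation of Appendix A.2, put $\vartheta=\chi(1-\chi)^{-1}$ and $T=(1-\alpha)+(1-\beta)+\vartheta$. Then

$$
\dot{\mathbf M}=T\mathbf M,\qquad\ddot{\mathbf M}=(T^2+\dot T)\mathbf M,\qquad\dot T=-\alpha(1-\alpha)-\beta(1-\beta)-\vartheta-\vartheta^2 .
$$

The map $T$ has norm at most $\varepsilon$, and $\dot T$ has norm at most $\varepsilon+\varepsilon^2$. For $M=\lambda\Delta_\lambda$, it follows in both the spectral and the Frobenius norm that

$$
|||\dot M|||\le\varepsilon|||M|||,\qquad|||\ddot M|||\le3\varepsilon|||M||| .
$$

By Theorem 3.2(iii) and (A.2),

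$$
q:=\frac{\|M\|}{\|M\|_F}\le\frac1{\delta\sqrt{r_E}} .
$$

*The quadratic form.* We have $-\frac12\lambda^2\dot\Phi=b^\top Qb$, where $Q=M^\top M-\operatorname{Re}(M^\top\dot M)$. Its derivative is

$$
\dot Q=2\operatorname{Re}(M^\top\dot M)-\dot M^\top\dot M-\operatorname{Re}(M^\top\ddot M).
$$

With $c=\operatorname{tr}Q$, the derivative bounds give

$$
c\ge\delta\|M\|_F^2,\qquad\|Q\|\le2\|M\|^2,\qquad\|Q\|_F\le2\|M\|\,\|M\|_F,
$$

$$
\|\dot Q\|_F\le6\varepsilon\|M\|\,\|M\|_F,\qquad|\dot c|\le6\varepsilon\|M\|_F^2 .
$$

Thus $Q/c$ meets the norm conditions of Lemma A.1 with $r=\delta^4r_E/4$. The expression (A.1) is at most $18\varepsilon q/\delta^2$, so (A.2) gives $\ell\le18/(\delta^4\sqrt{r_E})$. Hence $r\ell/5\le\sqrt{r_E}$, and the lemma proves the claim. ∎

### A.5 Proof of Theorem 4.1(iv)

Write $b=W^{1/2}g$ with $g$ standard Gaussian, and abbreviate $M=M_\lambda$. Differentiating (4.2) gives

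$$
\dot M=-NM-MT,\qquad N:=\lambda P(B^*B+\lambda)^{-1},\qquad T:=\lambda X .
$$

Here $0\preceq N\preceq I$ and $0\preceq T\preceq I$, with $\dot N=N(I-N)$ and $\dot T=T(I-T)$.

We have $-\frac12\dot\Phi=g^\top Qg$, where $Q=-\operatorname{Re}(M^\top\dot M)$. Its trace is

$$
c=\|N^{1/2}M\|_F^2+\|MT^{1/2}\|_F^2=-\tfrac12\lambda\overline\Phi{}'>0 .
$$

The definition of $r$ gives $\|M\|^2\le c/(2r)$ on $[\lambda_1,\lambda_2]$. Since $\ddot M=-N\dot M-\dot MT-\dot NM-M\dot T$, we also have

$$
\|\dot M\|\le2\|M\|,\qquad\|\dot M\|_F\le\sqrt{2c},\qquad\|\ddot M\|_F\le3\sqrt{2c}.
$$

Therefore

$$
\|Q\|\le c/r,\qquad\|Q\|_F\le c/\sqrt r,\qquad\|\dot Q\|_F\le5c/\sqrt r .
$$

Finally,

$$
\dot c=-2\|\dot M\|_F^2+\operatorname{tr}(M^\top\dot NM)+\operatorname{tr}(M\dot TM^\top).
$$

The last two terms have sum in $[0,c]$, so $|\dot c|\le4c$. By (A.1), Lemma A.1 applies to $Q/c$ with $\ell\le9\log(\lambda_2/\lambda_1)/\sqrt r$. This gives the stated probability bound. ∎
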